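# Teams, Coins and the Ordinal Hierarchy of Feasibly Iterated Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasibly iterated learner performs a sequence of trials, each computed by a basic feasible functional, while counting down from a notation for a constructive ordinal. Case, Kötzing and Paddock proved that the power of such learners increases at every limit ordinal, and they proposed the study of probabilistic and team variants. We strengthen their hierarchy theorem and extend it to these variants. First, for each limit ordinal, a single deterministically learnable class defeats every probabilistic learner with a smaller ordinal, in every notation system: on some member of the class, no sequence of coin tosses succeeds. Second, we determine all inclusions among the team and probabilistic criteria. Probabilistic learners with ordinal $\alpha$ and success probability $p<1$ can all be replaced by teams of $b$ deterministic learners with ordinal $\beta$ exactly when $b\ge\lfloor 1/p\rfloor$ and $\beta\ge\alpha+\omega^2$. The simulation attaining this threshold requires that notations can be feasibly divided by $\omega$. The systems constructed by Case, Kötzing and Paddock have this property, and we show that it cannot be omitted.

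## 1 Introduction and Motivation

Case, Kötzing and Paddock [CKP07] modeled feasible learning of functions by restricting both the cost of a trial and the number of trials. Trial $t$ is computed by a basic feasible functional from the target function and the tally $0^t$. The trials are counted down from an ordinal notation $u$, following the use of ordinal counters by Freivalds and Smith [FS93]. The resulting criterion is called $\mathrm{Itr}_u\mathrm{BffFin}$. The main theorem of [CKP07], Theorem 17 there, states that
$$\mathrm{Itr}_u\mathrm{BffFin}\subset\mathrm{Itr}_v\mathrm{BffFin}$$
whenever $u<_S v$ denote non-successor ordinals in a fixed feasible system $S$. It compares one deterministic learner with another. That paper leaves probabilistic variants for future work and records a referee's suggestion to approach them through teams.

Much is known about probability and teams when there are no resource bounds. For learning in the limit, Pitt [Pit89] showed that success probability $p$ is equivalent to a team of size $\lfloor1/p\rfloor$. Pitt and Smith [PS88] reduced $m$-out-of-$n$ teams to teams of size $\lfloor n/m\rfloor$. For one-shot learners that may withhold their conjecture, the situation is far more intricate [Fre79, DPVW91, Amb01], although the cut points $1,\frac12,\frac13,\dots$ return in the presence of a halting oracle [Kum94]. To our knowledge, the later work on feasible inductive inference (see [Cas09, CK09]) has not settled the corresponding questions for feasibly iterated learners. The familiar cut points occur here too. What is new is their interaction with the ordinal.

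In Section 3 we define the criteria and give an equivalent description of learners in terms of *stages*, one for each drop to a smaller non-successor ordinal.

Section 4 contains the main results. Theorem 13 strengthens the separation of [CKP07]: neither coins, nor teams, nor a change of notation system can make up for a single missing limit ordinal. Theorem 16 gives all inclusions among the criteria. In particular, removing the coins from all learners with ordinal $\alpha$ requires exactly the ordinal $\alpha+\omega^2$. One might expect $\alpha+\omega$ to suffice, since one more limit ordinal provides exponentially more time. However, a single trial can use one sample to find out where to take the next, and each such sample costs a deterministic learner another stage. The same threshold governs raising the success probability from just below $1/a$ to exactly $1/a$.

The simulation at $\alpha+\omega^2$ uses one property beyond the axioms of [CKP07], namely feasible division by $\omega$. None of the separations uses it. In Section 5, Theorem 18 gives a system in which that simulation fails. We also determine to what extent the runtime bound of [CKP07, Theorem 20] has a converse.

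## 2 Mathematical Preliminaries

We follow the conventions of [CKP07]. Natural numbers are identified with their dyadic representations, so $0^N$ is both a string and a number, and $0$ is the empty string. The length of $x$, taken to be at least $1$, is $|x|$. Tuples and other finite objects are coded by a linear-time coding $\langle\cdot\rangle$. *Feasible* means computable in polynomial time, and $\subset$ denotes proper inclusion. We use the Turing machine programming system $\varphi$ of [RC94], which has a linear-time s-m-n function [RC94, Theorem 4.7(b)].

For $f:\mathbb N\to\mathbb N$, put $|f|(n)=\max\{|f(x)| : |x|\le n\}$. *Second-order polynomials* are terms built from constants and number variables by addition, multiplication and application of function variables. *Exponential polynomials* may also use $\mathbf q\mapsto2^{\mathbf q}$. A *basic feasible functional* (BFF) is one computed by an oracle Turing machine whose runtime, on all arguments, is bounded by a second-order polynomial in their lengths [KC96]. A query costs the length of its answer. BFFs are closed under composition.

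A *table* is a finite partial function $\tau$ on $\mathbb N$, and $\hat\tau$ is its extension by zeros. We write $\mathcal{FS}$ for the set of all functions $\hat\tau$.

An *$s$-sided coin sequence* is a function $r:\mathbb N\to\{0,\dots,s-1\}$. Probabilities refer to the uniform product measure. Since $|r|$ is bounded by a constant, we omit it from runtime bounds. As in [Pit89], a learner may use any fixed $s\ge1$. This lets it choose uniformly among, say, three alternatives in bounded time.

## 3 Notation Systems and Staged Learners

**Definition 1.** By a *system* we mean a feasibly related feasible system of ordinal notations [CKP07, Definitions 2 and 3] that has a notation for $\omega$. Thus a system is a set $S\subseteq\mathbb N$ with a map $\nu_S$ onto an initial segment of the ordinals, for which the following are feasible:

- membership in $S$ and comparison of the denoted ordinals;
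- ordinal addition and multiplication on notations;
- a map from $n\in\mathbb N$ to a notation $\underline n$ for $n$;
- maps $l_S,n_S$ such that $l_S(u)$ denotes a non-successor, $n_S(u)\in\mathbb N$, and $\nu_S(u)=\nu_S(l_S(u))+n_S(u)$;
- fundamental sequences for limit notations, with the index given as a tally.

Unless stated otherwise, notations come from a fixed but arbitrary system $S$, and we write $\nu$ for $\nu_S$.

**Definition 2.** A system has *feasible division* iff some feasible function maps every notation for an ordinal $\omega\cdot\gamma$ to a notation for $\gamma$.

**Remark 3.** The systems built in [CKP07, Theorem 8 and Corollary 9] have feasible division. Their notations are Cantor normal forms whose exponents are again in Cantor normal form. To divide a limit ordinal by $\omega$, subtract $1$ from each finite exponent and keep the infinite ones. Hence every constructive ordinal has a notation in a system with feasible division.

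**Definition 4.** A *learner* consists of a number $s\ge1$ and BFFs $H,F$, whose arguments are a function $f$, an $s$-sided coin sequence $r$ and a tally. It is *deterministic* iff $s=1$. It *succeeds at level $u$* on $(f,r)$ iff there is a $k$ such that

(a) $F(f,r,0^{t+1})<_S F(f,r,0^t)<_S u$ for all $t<k$,

(b) $F(f,r,0^k)$ denotes $0$, and

(c) $\varphi_{H(f,r,0^k)}=f$.

For $0<p\le1$, a class $\mathcal C$ is in $\mathrm{Prob}_p\mathrm{Itr}_u$ iff some learner succeeds at level $u$ with probability at least $p$ on each $f\in\mathcal C$. For $1\le m\le n$, it is in $[m,n]\mathrm{Itr}_u$ iff there are $n$ deterministic learners such that, on each $f\in\mathcal C$, at least $m$ of them succeed at level $u$.

Thus $[1,1]\mathrm{Itr}_u=\mathrm{Itr}_u\mathrm{BffFin}$. All these criteria are monotone in $u$.

Call a learner *normal of level $u$* iff, on every $(f,r)$, its count down starts below $u$ or at $0$, decreases strictly until it reaches $0$, and then stays there. Its *output* is the value of $H$ at the first trial with count $0$. The next lemma is [CKP07, Lemma 12 and Theorem 14] with coins added.

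**Lemma 5.** For every learner and every $u$, there is a normal learner of level $l_S(u)$ that succeeds on each $(f,r)$ on which the given learner succeeds at level $u$.

*Proof.* In trial $t$, recompute the counts of trials $0,\dots,t$. Return $\underline0$ if a zero or a violation of (a) has occurred, and the current count otherwise. This gives a count down that is normal of level $u$. Now skip its first $n_S(u)$ trials. The remaining count down starts below $l_S(u)$ or at $0$. When it is $0$, find the first zero of the unshifted count down and evaluate $H$ there. □

We may therefore restrict attention to normal learners and non-successor levels. Finitely many normal learners of level $u$ can be *run in parallel* at level $u$ by taking the maximum of their counts. When this reaches $0$, all their outputs can be recovered and passed to a further BFF.

**Definition 6.** Let $u$ denote a non-successor. A *staged learner of level $u$* is given by a number $s$ and a BFF $G$. Its run on $(f,r)$ is a sequence of *messages*, beginning with $\mathsf{go}(u,0,0)$. After a message $\mathsf{go}(l,N,w)$, the next *stage* computes the next message
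$$G(f,r,\langle l,0^N,w\rangle).$$
This is either $\mathsf{stop}(e)$, which ends the run with output $e$, or $\mathsf{go}(l',N',w')$, where $l'<_S l$ denotes a non-successor. Any other result is read as $\mathsf{stop}(0)$. A run whose latest message is $\mathsf{go}(l,N,w)$ is *live*, with *budget* $\nu(l)$.

The number $N$ is returned in dyadic and received as a tally. This conversion is what a staged learner gets for lowering its budget.

Every run is finite. For fixed $f$, the tree of possible coin answers is finitely branching, and so it is finite by König's lemma. In particular, only finitely many queries and messages occur in all the runs on $f$ together.

**Lemma 7.** For non-successor $u$, normal learners and staged learners of level $u$ compute the same maps from pairs $(f,r)$ to outputs.

*Proof.* Let $(H,F)$ be normal. On input $\langle l,0^N,w\rangle$, compute $y=F(f,r,0^N)$. If $y$ denotes $0$, find the first zero of the count down and stop with the corresponding value of $H$. Otherwise return $\mathsf{go}(l_S(y),N+n_S(y)+1,0)$. After $n_S(y)+1$ further trials the count is $0$ or below $l_S(y)$, so the budgets decrease as required.

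Conversely, let $G$ be staged, and number its stages from $0$. Put $t_0=0$. If stage $i$ takes $c_i$ steps and returns $\mathsf{go}(l_i,N_i,w_i)$, put
$$t_{i+1}=t_i+c_i+N_i+1.$$
In trial $t$, execute in order the stages $i$ with $t_i\le t$. If the last of them returns $\mathsf{stop}(e)$, let $F$ return $\underline0$ and let $H$ return $e$. Otherwise let $F$ return $l_i+_S\underline{t_{i+1}-t}$, where $i$ is the last stage executed, and let $H$ return $0$. This count down is normal of level $u$.

The stages before the last take at most $t$ steps together, and the last has an input of length $O(t+1)$. Hence $F$ and $H$ are BFFs. □

The next lemma shows what a constant number of stages can do. Its proof must pay for evaluating $|f|$, which is well known to be infeasible [KC96, KS17].

**Lemma 8.** Suppose $E(f,z)$ is computable, for all $f$ and $z$, in time $\mathbf q(|f|,|z|)$, where $\mathbf q$ is an exponential polynomial. Then, for some constant $D\ge1$, it can be computed by $D+1$ successive BFF computations, with one conversion of a number $N$ into $0^N$ between consecutive computations.

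*Proof.* Evaluate the subterms of $\mathbf q$ from the inside out, storing their values in dyadic. Sums and products need no conversion. From a value $a$, one conversion gives $0^a$, and hence $2^a$. A second gives $0^{2^{a+1}}$, with which a BFF can query all $x$ with $|x|\le a$ and so find $|f|(a)$. Finally, convert the value of $\mathbf q$ into a tally and simulate the machine for $E$ with that tally as a clock. □

## 4 Hierarchies for Teams and Probabilistic Learners

All our separations come from one construction. As in [CKP07, Theorem 17], the target function contains a chain of pointers labeled with decreasing ordinals. We add a second kind of pointer, which is easy to follow only by sampling. A single pointer of this kind is the usual oracle separation of deterministic from randomized polynomial time (cf. [BGS75, Rac82]).

**Definition 9.** A *sampling record* has the form $\langle0,0^N\rangle$, and a *jump record* has the form $\langle1,l,N\rangle$. A *final record* has the form $y=\langle2,\tau,X,b,c\rangle$, where $\tau$ is a table and $X$ is a finite nonempty set disjoint from $\mathrm{dom}(\tau)$.

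For a final record $y$, put $\tau_y=\tau\cup(X\times\{y\})$. If $\varphi_b(\tau_y)$ is defined, let $f_{y,j}$ be the function that has value $j$ at the point $\varphi_b(\tau_y)$ and agrees with $\hat\tau_y$ elsewhere. By s-m-n, we can feasibly obtain from $y$ and $j$ a program that computes $f_{y,j}$ whenever this function is defined.

For non-successor $v$, $K\ge0$ and $j\ge1$, the *reader* $L_j(v,K)$ is the staged learner of level $v$ that acts as follows on input $\langle l,0^N,w\rangle$.

1. Read $f(0^N)$.
2. While the value last read is a sampling record $\langle0,0^{N'}\rangle$, but at most $K$ times, read $f$ at a uniformly random string of length $N'$. Use fresh coins; $w$ counts the coins used in earlier stages.
3. If the value last read is a jump record $\langle1,l',N'\rangle$, return $\mathsf{go}(l',N',w')$, where $w'$ is the updated coin count. If it is a final record $y$, stop with the program for $f_{y,j}$. Otherwise return $\mathsf{stop}(0)$.

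A stage makes at most $K+1$ queries to $f$, with feasible work between them, and so is a BFF. For $K=0$ the reader is deterministic.

**Construction 10.** Fix $v$, $K$ and $0<\epsilon<1$. Fix also a staged learner $M$, over any system, and a set $R$ of coin sequences for $M$. In the construction, *runs* are the runs of $M$ with $r\in R$.

Each step places one record. After $i$ steps we have a table $\tau$ and a finite nonempty set $X$, disjoint from $\mathrm{dom}(\tau)$, with the following properties.

(I1) In their first $i$ stages, the runs on $\hat\tau$ query the target function only at points of $\mathrm{dom}(\tau)$.

(I2) On every total extension of $\tau$, with probability at least $1-\epsilon(1-2^{-i})$, the reader $L_j(v,K)$ reads the $i$ records in order and then queries a point of $X$.

Initially $\tau=\emptyset$ and $X=\{0\}$. The current *size* $z$ is the greatest length of a point of $\mathrm{dom}(\tau)\cup X$, a value of $\tau$, or the latest message of a run after $i$ stages.

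Step $i+1$ is either a *jump step* with a chosen notation $l$, in which case $y_N=\langle1,l,N\rangle$, or a *sampling step*, in which case $y_N=\langle0,0^N\rangle$. Let $\sigma_N=\tau\cup(X\times\{y_N\})$. By (I1), the first $i$ stages of the runs on $\hat\sigma_N$ do not depend on $N$. The input to the next stage has length $O(2^z)$, and all values of $\hat\sigma_N$ have length at most $z+|y_N|$. That stage therefore takes at most
$$T(N)=(2^z+|y_N|)^C\tag{1}$$
steps, where $C$ depends only on $M$.

- In a jump step, take the least $N>z$ with $T(N)<N$. It exists because $|y_N|=O(\log N)$ for fixed $l$. The new $X$ is $\{0^N\}$.
- A sampling step is allowed only if $R$ is finite. Take the least $N>z$ with $\mathrm{card}(R)\cdot T(N)\le\epsilon2^{-i-1}2^N$. It exists because $|y_N|=O(N)$. The new $X$ consists of the strings of length $N$ that no run on $\hat\sigma_N$ queries in that stage.

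In both cases, the new $\tau$ is $\sigma_N$, extended by zeros at the further points queried in that stage. Its domain misses the new $X$, and (I1) is preserved.

Call a sequence of steps *legal* iff it has no more than $K$ consecutive sampling steps and its jump steps use strictly decreasing non-successor $S$-notations below $v$. Legal steps preserve (I2), since a sampling step adds at most $\epsilon2^{-i-1}$ to the probability that the reader misses $X$.

Each step lowers every live budget to a smaller non-successor or ends the run. Hence, for non-successor $\lambda$ and finite $k$:
$$\text{if all live budgets are below }\lambda+\omega\cdot k,\text{ then }k\text{ steps later all are below }\lambda.\tag{2}$$

**Lemma 11.** Suppose a legal sequence of steps leaves no run live. Then there are distinct $f_1,f_2,\ldots\in\mathcal{FS}$ such that

(a) $L_j(v,K)$ succeeds on $f_j$ with probability at least $1-\epsilon$;

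(b) $M$ fails on $(f_j,r)$ for all $j$ and all $r\in R$;

(c) for every coin sequence $r$, in $R$ or not, the output of $M$ on $(f_j,r)$ is independent of $j$.

*Proof.* Given a table $\sigma$, we can compute the finite tree of all computations of $M$ on $\hat\sigma$, over all coin sequences. So there is a program $b$ such that $\varphi_b(\sigma)$ exceeds every point of $\mathrm{dom}(\sigma)$ and every point queried in that tree.

Let $(\tau,X)$ be the final state of the construction, and put $y(c)=\langle2,\tau,X,b,c\rangle$. The functions $f_{y(c),j}$ all extend $\tau$, and they are distinct for distinct pairs $(c,j)$. By (I1), the runs with $r\in R$ have the same outputs on all of them as on $\hat\tau$. There are finitely many such outputs. Choose $c$ so that none of them computes any $f_{y(c),j}$, and put $f_j=f_{y(c),j}$. This gives (b). Part (a) follows from (I2), and (c) from the choice of $b$. □

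**Lemma 12.** Let $\mu$ be the ordinal denoted by the level of $M$. The hypothesis of Lemma 11 can be met in each of the following cases:

(a) $R=\emptyset$;

(b) $\mu<\nu(v)$;

(c) $R$ is finite and $\mu<\nu(v)+\omega\cdot K$.

*Proof.* In case (a), take no steps. In case (c), begin with $K$ sampling steps. By (2), all live budgets are then below $\nu(v)$, as they are from the start in case (b).

Now, as long as some run is live, take a jump step with an $S$-notation for the greatest live budget. A greatest one exists because there are finitely many messages. It has an $S$-notation because it is below $\nu(v)$. These ordinals decrease strictly, so the steps are legal and the process ends. □

The choice of notations in this proof need not be effective, since the functions produced have finite support. This is why $M$ may use a different system.

**Theorem 13 (Strong Hierarchy).** Let $v\in S$ denote a limit ordinal. There is a class $\mathcal C_v\in\mathrm{Itr}_v\mathrm{BffFin}$ with the following property. For every system $S'$, every $u\in S'$ with $\nu_{S'}(u)<\nu_S(v)$, and every learner over $S'$, there is an $f\in\mathcal C_v$ on which the learner succeeds at level $u$ for no coin sequence.

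*Proof.* Let $\mathcal C_v$ consist of the functions in $\mathcal{FS}$ on which the deterministic reader $L_1(v,0)$ succeeds. By Lemma 7, $\mathcal C_v\in\mathrm{Itr}_v\mathrm{BffFin}$. Use Lemmas 5 and 7 to turn the given learner into a staged learner $M$. Apply Lemmas 12(b) and 11 with $K=0$ and with $R$ the set of all coin sequences. Then $f_1$ is as required. □

We turn to the simulations. The next lemma is a form of the standard amalgamation of programs by weighted vote (cf. [Pit89, PS88]).

**Lemma 14.** Fix $a\ge1$. From a finite list of programs with nonnegative rational weights summing to $1$, one can feasibly compute $a$ programs with the following property. Every total function computed by listed programs of total weight greater than $1/(a+1)$ is computed by one of the $a$ programs.

*Proof.* Let $T$ be the set of finite sequences $\sigma$ such that the listed programs whose functions extend $\sigma$ have total weight greater than $1/(a+1)$. This is a tree, computably enumerable uniformly in the list. It has no $a+1$ pairwise incomparable members.

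Enumerate $T$ so that each node follows its parent, and keep distinct labels from $\{1,\dots,a\}$ on the current leaves. The root starts with label $1$. If the parent of a new node was a leaf, move its label to the new node. Otherwise give the new node an unused label. One is available because the leaves are pairwise incomparable.

The nodes that ever carry label $j$ form a chain. Let program $j$ compute its union. If all initial segments of $f$ lie in $T$, then some label visits infinitely many of them, and the corresponding program computes $f$. The $a$ programs are obtained from the list by s-m-n. □

**Theorem 15 (Derandomization).** Let $u$ denote a non-successor $\alpha$, let $0<p\le1$, and let $a=\lfloor1/p\rfloor$. Then $\mathrm{Prob}_p\mathrm{Itr}_u\subseteq[1,a]\mathrm{Itr}_v$ in each of the following cases:

(a) $S$ has feasible division and $\nu(v)\ge\alpha+\omega^2$;

(b) $\nu(v)\ge\omega\cdot\alpha+\omega^2$.

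*Proof.* We may assume that $v$ denotes a non-successor. Let $G$ be a staged learner of level $u$ with $s$-sided coins. Its *snapshot* $Z_i$ on $f$ lists the possible outcomes of its first $i$ stages. An entry consists of the table $\rho$ of coin answers received and the latest message. The tables $\rho$ partition the space of coin sequences, and an entry has probability $s^{-\mathrm{card}(\mathrm{dom}(\rho))}$.

Let $E(f,Z)$ replace each live entry of a list $Z$ by all its continuations through one more stage. The input to such a stage has length $2^{O(|Z|)}$. The stage thus takes time $T=\mathbf q(|f|,2^{O(|Z|)})$, where $\mathbf q$ bounds the runtime of $G$, and it has at most $s^T$ continuations. So the runtime of $E$ is bounded by an exponential polynomial. Take $D$ for $E$ from Lemma 8.

Team member $j$ computes $Z_0,Z_1,\dots$ in turn. If $Z_i$ has no live entry, it applies Lemma 14 to the outputs, weighted by their probabilities, and stops with the $j$-th program. Otherwise let $\mu_i=\omega\cdot\gamma_i$ be the greatest live budget in $Z_i$, and put
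$$\theta_i=\omega\cdot D\cdot\gamma_i\ \text{ in case (a)},\qquad\theta_i=\omega\cdot\mu_i\ \text{ in case (b)}.$$
A notation for $\theta_i$ is feasibly computable from $Z_i$. The member computes $Z_{i+1}=E(f,Z_i)$ as in Lemma 8, using for its $D$ conversions the budgets
$$\theta_i+\omega\cdot(D-1),\ \ldots,\ \theta_i+\omega,\ \theta_i.$$
All intermediate data are passed in the component $w$ of its messages. Each stage is a composition of a bounded number of BFFs.

If $Z_{i+1}$ has a live entry, then $\gamma_{i+1}+1\le\gamma_i$. In both cases this gives $\theta_{i+1}+\omega\cdot D\le\theta_i$, so the budgets decrease strictly. It remains to check that they start below $\nu(v)$. In case (b) this is immediate. In case (a), write $\gamma_0=\lambda+k$ with $\lambda$ a non-successor and $k$ finite. Since $D\cdot\lambda=\lambda$,
$$\theta_0+\omega\cdot D=\omega\cdot\lambda+\omega\cdot D\cdot(k+1)<\omega\cdot\lambda+\omega^2=\alpha+\omega^2.$$

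Thus each member is a deterministic staged learner of level $v$. If $G$ succeeds on $f$ with probability at least $p>1/(a+1)$, then one of the members succeeds on $f$. □

We can now state the main theorem. By Lemma 5 and part (a), it decides every inclusion between the criteria of Definition 4 in a system with feasible division. The hierarchy theorem of [CKP07] is the case $a=b=1$ of part (b).

**Theorem 16 (Classification).** Let $u,v\in S$ denote non-successor ordinals $\alpha,\beta$. Let $a,b\ge1$, $1\le m\le n$ and $0<q\le1$.

(a) $[m,n]\mathrm{Itr}_u=[1,\lfloor n/m\rfloor]\mathrm{Itr}_u$ and $\mathrm{Prob}_1\mathrm{Itr}_u=[1,1]\mathrm{Itr}_u$.

(b) $[1,a]\mathrm{Itr}_u\subseteq[1,b]\mathrm{Itr}_v$ iff $\alpha\le\beta$ and $a\le b$.

(c) $[1,a]\mathrm{Itr}_u\subseteq\mathrm{Prob}_q\mathrm{Itr}_v$ iff $\alpha\le\beta$ and $q\le1/a$.

Suppose further that $S$ has feasible division, that $0<p<1$, and that $a=\lfloor1/p\rfloor$.

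(d) $\mathrm{Prob}_p\mathrm{Itr}_u\subseteq[1,b]\mathrm{Itr}_v$ iff $\alpha+\omega^2\le\beta$ and $a\le b$.

(e) $\mathrm{Prob}_p\mathrm{Itr}_u\subseteq\mathrm{Prob}_q\mathrm{Itr}_v$ iff $\alpha\le\beta$, $q\le1/a$ and, in case $p<q=1/a$, also $\alpha+\omega^2\le\beta$.

*Proof.* We take all learners to be normal and pass to their staged versions when needed.

(a) Run the members of an $[m,n]$-team in parallel, and apply Lemma 14 to their outputs with equal weights. Since $m/n>1/(\lfloor n/m\rfloor+1)$, this yields a $[1,\lfloor n/m\rfloor]$-team. For the converse, take $m$ copies of each member and fill the team up arbitrarily.

Every run reads finitely many coins. So a normal learner that fails on some $(f,r)$ fails on $f$ with positive probability. A learner with success probability $1$ may therefore use the constant coin sequence $0$.

(b), (c) The inclusions follow from monotonicity, by adding idle members, and by choosing a member uniformly at random.

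For the converse of (c), Theorem 13 shows that $\alpha\le\beta$ is necessary. Next, let $\mathcal U$ consist of the functions in $\mathcal{FS}$ on which one of $L_1(u,0),\dots,L_a(u,0)$ succeeds. Then $\mathcal U\in[1,a]\mathrm{Itr}_u$. Suppose $M$ witnesses $\mathcal U\in\mathrm{Prob}_q\mathrm{Itr}_v$. Lemmas 12(a) and 11 give distinct $f_1,\dots,f_a\in\mathcal U$ on which $M$ has the same outputs. The $a$ success events are disjoint, so $aq\le1$. The converse of (b) follows, since $[1,b]\mathrm{Itr}_v\subseteq\mathrm{Prob}_{1/b}\mathrm{Itr}_v$.

(d) The conditions are sufficient by Theorem 15. By (c), $[1,a]\mathrm{Itr}_u\subseteq\mathrm{Prob}_p\mathrm{Itr}_u$, so $a\le b$ is necessary by (b).

Suppose $\beta<\alpha+\omega^2$, and choose $K$ with $\beta<\alpha+\omega\cdot K$. Let
$$\mathcal V(u,K,p)=\{f\in\mathcal{FS}: L_1(u,K)\text{ succeeds on }f\text{ with probability at least }p\}.$$
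This class is in $\mathrm{Prob}_p\mathrm{Itr}_u$. Given a team of $b$ learners of level $v$, let $M$ use a $b$-sided coin and follow the member selected by $r(0)$. Let $R$ consist of the $b$ constant sequences. Apply Lemmas 12(c) and 11 to the readers $L_j(u,K)$ with $\epsilon=1-p$. We obtain $f_1\in\mathcal V(u,K,p)$ on which every member fails.

(e) We first prove sufficiency. The case $q\le p$ is trivial, and the case $p<q=1/a$ follows from (d) and (c).

Let $q<1/a$. Run $N$ copies of the given learner in parallel, on disjoint sets of coins. Apply Lemma 14 to their outputs with equal weights, and choose one of the $a$ resulting programs uniformly. On a function in the class, Chebyshev's inequality bounds the probability that the fraction of correct outputs is at most $1/(a+1)$ by
$$\frac1{4N\,(p-1/(a+1))^2}.$$
For a large enough constant $N$ this is at most $1-aq$. The new learner has level $u$ and succeeds with probability at least $q$.

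For necessity, $\alpha\le\beta$ and $q\le1/a$ follow from (c) and $[1,a]\mathrm{Itr}_u\subseteq\mathrm{Prob}_p\mathrm{Itr}_u$. Suppose that $p<q=1/a$ and $\beta<\alpha+\omega\cdot K$. Let $L$ choose $j\in\{1,\dots,a\}$ uniformly and follow $L_j(u,K)$. Let $\mathcal W$ consist of the functions in $\mathcal{FS}$ on which $L$ succeeds with probability at least $p$. Then $\mathcal W\in\mathrm{Prob}_p\mathrm{Itr}_u$.

Given $M$ of level $v$, fix a coin sequence $r_0$. Apply Lemmas 12(c) and 11 with $R=\{r_0\}$ and $\epsilon=1-ap$. Then $f_1,\dots,f_a\in\mathcal W$, and the success events of $M$ on these functions are disjoint. Moreover, none of the events contains a sequence that agrees with $r_0$ on the finitely many coins read in the run on $(f_1,r_0)$. Their probabilities therefore sum to less than $1$, and one of them is less than $1/a$. □

Feasible division was used only through Theorem 15(a). All the "only if" directions hold in every system. By Theorem 15(b), so does the whole theorem when $\omega\cdot\alpha=\alpha$, for example when $\alpha=0$ or $\alpha=\omega^\omega$.

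## 5 Dependence on Runtime and on Notations

In this section we write ordinals below $\omega^\omega$ in place of their notations. By [CKP07, Theorem 20], each class in $\mathrm{Itr}_{\omega\cdot n}\mathrm{BffFin}$ is learnable within a runtime bound having at most $n$ nested exponentials. The converse holds for the union over $n$, but fails for each single $n\ge1$.

**Proposition 17.**

(a) A class is in $\mathrm{Itr}_{\omega\cdot n}\mathrm{BffFin}$ for some $n$ iff it is identified by an oracle machine whose runtime on all oracles is bounded by an exponential polynomial.

(b) For every $n$, there is a class that lies in no $[1,b]\mathrm{Itr}_{\omega\cdot n}$ but is identified deterministically in time $2^{\mathbf q(|f|)}$, where $\mathbf q$ is a second-order polynomial.

*Proof.* (a) A staged learner of level $\omega\cdot n$ has at most $n+1$ stages, and the input to each is at most exponentially longer than the preceding message. This gives a bound of the required form. Conversely, apply Lemma 8 and use the budgets $\omega\cdot(D-1),\dots,\omega,0$.

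(b) By the proof of Theorem 16(d), the class $\mathcal V(0,n+1,2/3)$ lies in no $[1,b]\mathrm{Itr}_{\omega\cdot n}$. Its reader has a single stage. Run this stage for all coin outcomes and apply Lemma 14 with $a=1$. □

Finally, we show that the axioms of [CKP07] alone do not yield the threshold $\alpha+\omega^2$. They permit a very short notation for $\omega^2+\omega\cdot A$ when there is none for $\omega^2+\omega\cdot2A$.

**Theorem 18.** There is a univalent system for the ordinals below $\omega^\omega$ in which, for all $0<p<1$ and $b\ge1$,
$$\mathrm{Prob}_p\mathrm{Itr}_{\omega^2\cdot4}\not\subseteq[1,b]\mathrm{Itr}_{\omega^2\cdot5}.$$

*Proof.* Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Put
$$m_0=3,\qquad m_{n+1}=\mathrm{tow}(m_n),\qquad A_n=2^{m_{n+1}}.$$
The intervals $I_n=(A_n/2,\,3A_n/2)$ are disjoint. The *short form* of a number $c\in I_n$ consists of $0^{m_n}$ and the signed difference $c-A_n$. The short form of any other number is its dyadic representation. A flag distinguishes the two cases.

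Denote $\omega^k\cdot c_k+\dots+\omega\cdot c_1+c_0$, where $c_k>0$ unless $k=0$, by the list of all its coefficients. Write $c_k$ and $c_0$ in dyadic and the others in short form.

*Claim 1.* These notations form a system.

*Proof (of claim).* The test $m_{n+1}\le t$ takes time polynomial in $m_n+t$. It follows that one can feasibly recognize short forms, compare them, convert a dyadic number to short form, and add a signed dyadic number to a short form. Indeed, if a dyadic number or difference in the input has length at least $m_{n+1}-4$, there is time to write out $A_n$. Otherwise all these numbers are smaller than $A_n/4$ in absolute value. Then the dyadic numbers lie below $I_n$, and addition to a member of $I_n$ only changes its stored difference.

Ordinals are compared by degree and then lexicographically. If $y$ has degree $j$ greater than that of $x$, then $x+y=y$. Otherwise $x+y$ takes its coefficients above position $j$ from $x$ and those below from $y$. At position $j$, the leading coefficient of $y$, which is dyadic, is added to the coefficient of $x$.

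If nonzero $x$ and $y$ have the lists $(c_k,\dots,c_0)$ and $(d_j,\dots,d_0)$, then $x\cdot y$ has the list
$$(d_j,\dots,d_1,\ c_kd_0,\ c_{k-1},\dots,c_0),$$
with the last $k$ entries replaced by zeros if $d_0=0$. Only dyadic numbers are multiplied, and neither operation moves a short form to the first or last position.

For fundamental sequences, replace the last nonzero term $\omega^j\cdot c_j$ by $\omega^j\cdot(c_j-1)+\omega^{j-1}\cdot i$. The maps $l_S$, $n_S$ and $n\mapsto\underline n$ involve only $c_0$. □ (of claim)

Given a team of level $\omega^2\cdot5$, define $M$ and $R$ as in the proof of Theorem 16(d). Carry out Construction 10 with $v=\omega^2\cdot4$, $K=2$ and $\epsilon=1-p$. The *reader's budget* is the ordinal of the latest jump step, and is initially $\omega^2\cdot4$.

*Claim 2.* Let $h,d\ge1$. Suppose the reader's budget is $\omega^2\cdot(h+1)$ and all live budgets are below $\omega^2\cdot(d+1)$. Then the construction can be continued legally until the reader's budget is $\omega^2\cdot h$ and all live budgets are below $\omega^2\cdot(d-1)$.

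*Proof (of claim).* Choose $c$ such that all live budgets are below $\omega^2\cdot d+\omega\cdot c$, and let $n$ be large. For $k=0,\dots,A_n$, take a jump step with the notation for $\omega^2\cdot h+\omega\cdot(A_n-k)$, followed by two sampling steps. These $3A_n+3$ steps are legal.

By (2), all live budgets are below $\omega^2\cdot d$ after the first $c$ of them. The notations used in those $c$ steps have length $O(m_n)$. By (1) and the minimal choice of $N$, such a step that starts at size $z$ uses $N\le2^{O(z+m_n)}$ and ends at size at most $2^{O(z+m_n)}$. The implied constants do not depend on $n$. The size after $c$ steps is thus bounded by a fixed number of exponentials applied to $m_n$. For large $n$, it is less than $m_{n+1}$.

At that point, consider a live budget $\omega^2\cdot(d-1)+\omega\cdot c'$. Its notation is shorter than $m_{n+1}$. So either $c'$ is written in dyadic and $c'<A_n$, or $c'\in I_{n'}$ for some $n'\le n$. In both cases $c'<2A_n$. By (2), another $2A_n$ steps bring all live budgets below $\omega^2\cdot(d-1)$. For large $n$ we have $c+2A_n\le3A_n+3$, so enough steps remain. □ (of claim)

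Apply Claim 2 with $(h,d)=(3,5)$, $(2,3)$ and $(1,1)$, in this order. No run is then live. Lemma 11 gives a function in $\mathcal V(\omega^2\cdot4,2,p)$ on which the whole team fails. □ (of theorem)

## 6 Conclusions and Future Work

The ordinal hierarchy of feasibly iterated learners remains strict when the learner with the smaller ordinal may use coins, teammates and its own notation system. Coins nevertheless add power at every level. With feasible division, each probabilistic learner can be replaced by a team that uses finitely many more limit ordinals, and no fixed finite number suffices for all learners.

For systems without feasible division, we have located the threshold for derandomization only between $\alpha+\omega^2$ and $\omega\cdot\alpha+\omega^2$. By Theorem 18 it can exceed the lower value. Its largest possible value, as a function of $\alpha$, remains open. Also, each of our learners can detect its last trial, so the request in [CKP07] for variants whose intermediate conjectures cannot be suppressed is not addressed here.

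## References

[Amb01] Ambainis, A.: Probabilistic inductive inference: a survey. Theoretical Computer Science 264, 155–167 (2001)

[BGS75] Baker, T., Gill, J., Solovay, R.: Relativizations of the P =? NP question. SIAM Journal on Computing 4, 431–442 (1975)

[Cas09] Case, J.: Resource restricted computability theoretic learning: illustrative topics and problems. Theory of Computing Systems 45, 773–786 (2009)

[CK09] Case, J., Kötzing, T.: Difficulties in forcing fairness of polynomial time inductive inference. In: ALT 2009. Springer (2009)

[CKP07] Case, J., Kötzing, T., Paddock, T.: Feasible iteration of feasible learning functionals. In: ALT 2007, LNAI 4754, pp. 34–48. Springer (2007)

[DPVW91] Daley, R., Pitt, L., Velauthapillai, M., Will, T.: Relations between probabilistic and team one-shot learners. In: COLT 1991, pp. 228–239 (1991)

[Fre79] Freivalds, R.: Finite identification of general recursive functions by probabilistic strategies. In: Fundamentals of Computation Theory, pp. 138–145 (1979)

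[FS93] Freivalds, R., Smith, C.: On the role of procrastination in machine learning. Information and Computation 107, 237–271 (1993)

[KC96] Kapron, B., Cook, S.: A new characterization of type 2 feasibility. SIAM Journal on Computing 25, 117–132 (1996)

[KS17] Kawamura, A., Steinberg, F.: Polynomial running times for polynomial-time oracle machines. arXiv:1704.01405 (2017)

[Kum94] Kummer, M.: The strength of noninclusions for teams of finite learners. In: COLT 1994 (1994)

[Pit89] Pitt, L.: Probabilistic inductive inference. Journal of the ACM 36, 383–433 (1989)

[PS88] Pitt, L., Smith, C.: Probability and plurality for aggregations of learning machines. Information and Computation 77, 77–92 (1988)

[Rac82] Rackoff, C.: Relativized questions involving probabilistic algorithms. Journal of the ACM 29, 261–268 (1982)

[RC94] Royer, J., Case, J.: Subrecursive Programming Systems: Complexity and Succinctness. Birkhäuser (1994)
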